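# Randomized Gradient Descent beyond the Stability Threshold: Ground-State Condensation and Optimal Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what randomized Riemannian gradient descent for ground-state preparation does when its step size $\eta$ is too large. For Haar-random directions in high dimension we find two sharp thresholds. Below the first one, $\eta_c$, the algorithm converges almost surely to the ground state from every non-critical initial state. Above it, the energy locks at an explicit value, and all expectation values relax to those of a normalized resolvent of the Hamiltonian. The ground state remains macroscopically occupied up to the second threshold. For a class of gapped $n$-qubit Hamiltonians its weight is $\eta_c/\eta+O(1/n)$.

As a major application, we show that overshooting accelerates the algorithm. Large steps followed by small ones reach inverse polynomial infidelity in $O(2^n\log n)$ iterations. This order is optimal among all adaptive, polynomially bounded step-size rules, whereas step sizes $O(\eta_c)$ need $\Omega(n2^n)$ iterations.

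## 1 Introduction

Gradient flows on unitary orbits have served as eigenvalue algorithms since the work of Brockett (1991), see also Helmke and Moore (1994). Wiersema and Killoran (2023) used them to grow quantum circuits, and Magann et al. (2023) proposed following only the component of the gradient along one random direction. Malvetti et al. (2024) studied this method for Morse–Bott functions and established almost sure convergence for small step sizes. Projections onto larger random subspaces were taken up by Pervez et al. (2025) and Lai et al. (2026). The guarantees known to us use steps so short that every iteration lowers the cost. The running time is known to be exponential in the number of qubits, but we are not aware of matching upper and lower bounds.

In this paper we ask: *which state does the algorithm prepare if the step size is too large?* The iterates cannot diverge, because the manifold is compact. One might expect them to become featureless. Instead, over a wide range of step sizes, they become a superposition of the ground state and high-energy noise. This superposition forms quickly and the noise is cheap to remove, so passing through it is asymptotically faster than using any step size below the threshold.

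Two other lines of work are closely related. The first concerns the "edge of stability" (Cohen et al. 2021) and acceleration by large steps (e.g., Wu et al. 2024). Song et al. (2026) analyzed the linear stability of random-direction methods in Euclidean space, where the trace of the Hessian plays the main role. Our $\eta_c$ is the value that such an analysis suggests at the ground state. The use of Volterra equations for high-dimensional stochastic gradient methods is due to Paquette et al. (2021).

The second concerns random pure states with a prescribed energy expectation. Their resolvent-shaped populations and their condensation into the ground state were found by Fine (2009) and Müller et al. (2011), and studied further by White et al. (2026). The equilibrium formula below is theirs. Our contribution is the global dynamics which produces it, together with the consequences for the running time. The equation behind our analysis is a variant of the selection–mutation model of Kingman (1978).

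### Structure and Main Results

Sec. 2 introduces the equilibrium state $\rho_\eta$. In Sec. 3 we analyze one iteration and prove *almost sure convergence up to the threshold* $\eta_c$ (Thm. 3.3).

Sec. 4 treats larger steps. We show that (i) *the energy locks at a value set by the step size* (Lem. 4.2), and (ii) *all expectation values relax to those of* $\rho_\eta$ (Thm. 4.5). The initial state may be orthogonal to the ground state or exponentially close to a critical point.

Finally, Sec. 5 specializes to many-body Hamiltonians. We prove lower bounds on the running time (Prop. 5.3) and show that *two step sizes suffice to attain the optimal order* (Thm. 5.5).

## 2 Ground States and States of Fixed Energy

### 2.1 Basic Concepts

Let $A$ be a Hermitian operator on $\mathbb C^d$ with orthonormal eigenvectors $\varphi_i$ and a simple ground state $\varphi_0$. Shifting $A$ does not affect the algorithm, so we let the eigenvalues be $0=a_0<a_1\le\dots\le a_{d-1}$. For a unit vector $\psi$ we write
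$$
\rho=\psi\psi^*,\qquad E=\langle\psi,A\psi\rangle,\qquad V=\|(A-E)\psi\|^2,\qquad p_i=|\langle\varphi_i,\psi\rangle|^2 .
$$
Thus $E$ is the cost, $p_0$ is the *fidelity*, and the critical points are given by $V=0$. For a step size $\eta>0$ we define
$$
\bar a=\frac{\operatorname{tr}A}{d},\qquad G=\frac1d\sum_{i\ge1}\frac1{a_i},\qquad \eta_c=\frac1{\bar a},\qquad E_\eta=\bar a-\frac1\eta,\qquad f(\eta)=1-GE_\eta .
$$

**Assumption 2.1.** We consider a family of problems with $d\to\infty$. There is a function $\Lambda=\Lambda(d)$ with $\log d\le\Lambda=d^{o(1)}$ such that $\|A\|$, $1/a_1$ and $\eta$ are at most $\Lambda$.

For $d=2^n$ one may take $\Lambda$ polynomial in $n$. This assumption is in force throughout, and all statements are for sufficiently large $d$. The letter $P$ denotes a power $\Lambda^C$ with an absolute exponent, which may change from line to line. In particular, $P=d^{o(1)}$.

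### 2.2 The Equilibrium State

**Lemma 2.2.** *Let $\eta\ge(1+1/\Lambda)\eta_c$. There is a unique $z<0$ for which*
$$
\rho_\eta=\frac{E_\eta-z}{d}\,(A-z)^{-1}
$$
*has trace one, and then $\operatorname{tr}(A\rho_\eta)=E_\eta$. Put*
$$
b_i=\frac{(a_i-E_\eta)^2}{a_i-z},\qquad \pi_i=\frac{\eta b_i}{d},\qquad F=\langle\varphi_0,\rho_\eta\varphi_0\rangle .
$$
*Then $\sum_i\pi_i=1$ and $|z|\le P$. Moreover:*

- *(I) If $f(\eta)\ge1/\Lambda$, then $|z|\le d^{-1/2}$, $F=f(\eta)+O(Pd^{-1/2})$ and $\pi_0\ge1/P$.*
- *(II) If $f(\eta)\le-1/\Lambda$, then $|z|\ge1/P$ and $F\le P/d$.*

*Proof.* Note that $\eta$, $E_\eta$ and $G$ lie in $[1/P,P]$. Let $g(z)=\frac1d\operatorname{tr}(A-z)^{-1}$ and $\Theta(z)=z+1/g(z)$. By Cauchy–Schwarz, $\Theta'=1-g'/g^2<0$, and $\Theta$ decreases from $\bar a$ to $0$ on $(-\infty,0)$. The trace condition reads $\Theta(z)=E_\eta$, so it has a unique solution. The energy follows from $\operatorname{tr}((A-z)\rho_\eta)=E_\eta-z$.

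Expanding the square in $b_i$ gives
$$
\frac1d\sum_ib_i=(\bar a-z)-2(E_\eta-z)+(E_\eta-z)^2g(z)=\bar a-E_\eta=\frac1\eta .
$$
Hence $1=\sum_i\pi_i\le\eta\Lambda^2/|z|$. The trace condition also yields
$$
0<\frac{E_\eta-z}{d|z|}=F=1-\frac1d\sum_{i\ge1}\frac{E_\eta-z}{a_i-z}=f(\eta)+O(P|z|),
$$
which implies (II). In Case (I) we have $\Theta(-d^{-1/2})=1/G+O(Pd^{-1/2})>E_\eta$, so $|z|\le d^{-1/2}$. Finally, $\pi_0=\eta E_\eta^2F/(E_\eta-z)$. ∎

The two cases are separated by the second threshold $\eta_*=(\bar a-1/G)^{-1}$, which is understood to be infinite if $\bar aG\le1$.

## 3 Algorithm and Convergence

Let $H_0,H_1,\dots$ be independent and uniformly distributed on the sphere of traceless Hermitian matrices with $\operatorname{tr}H^2=d$. The update rule is
$$
\psi_{k+1}=e^{-i\theta_kH_k}\psi_k,\qquad 
\theta_k=-\eta\,\frac{\mathrm d}{\mathrm d\theta}\Big|_{\theta=0}E(e^{-i\theta H_k}\psi_k)=-2\eta\operatorname{Im}\langle A\psi_k,H_k\psi_k\rangle. \tag{1}
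$$
This is the Haar-random algorithm of Malvetti et al. (2024) for $U\mapsto\operatorname{tr}(AU\rho U^*)$ on $\mathrm{SU}(d)$, with a pure initial state. For the Hilbert–Schmidt metric their step size is $d\eta$, and their convergence theorem requires $\eta\le1/(d\|A\|)$. Magann et al. (2023) and Pervez et al. (2025) use $1/(4\|A\|)$ with generators of operator norm one.

### 3.1 Basic Properties

A prime denotes the value after one step, and $\Delta X=X'-X$. Expectations of such one-step quantities are conditional on the past. We abbreviate
$$
h=2\eta/d,\qquad \mu=E-\eta V,\qquad \varepsilon=d^{-0.45},\qquad K=\exp(d^{0.01}).
$$
An event is *negligible* if its probability is $O(1/K)$.

If $V=0$, the state does not move. Otherwise let $e_1=\psi$, $e_2=(A-E)\psi/\sqrt V$ and $s=\eta\sqrt V$. Write $B_{jl}=\langle e_j,Be_l\rangle$ and $H_{21}=\tilde y+iy$, so that $\theta=-2sy$. We call $H$ *regular* if
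$$
\|H\|\le3\quad\text{and}\quad |H_{11}|,\ |H_{21}|,\ |(H^2)_{11}-1|,\ |(H^2)_{21}|\le d^{-0.49}.
$$
By Lem. A.1, conditioning every draw to be regular changes the first $K$ steps only on a negligible event. **Except in Thm. 3.3, all proofs use this conditioned chain.**

**Lemma 3.1.** *One has*
$$
\psi'=M\psi+\gamma\xi,\qquad M=\alpha I+\eta\beta(A-E),
$$
*where $\xi$ is uniform on the unit sphere of $\{e_1,e_2\}^\perp$ and independent of the scalars $(\alpha,\beta,\gamma)$. Moreover, $\gamma^2=4s^2y^2(1+O(Pd^{-0.49}))$ and*
$$
\|M-I\|\le Phd^{0.02},\qquad \mathbb EM=I+\tfrac h2(\mu-A)+O(Phd^{-0.47}),\qquad \mathbb E\gamma^2=h\eta V\big(1+O(Pd^{-0.49})\big).
$$

*Proof.* Decompose $\psi'=\alpha e_1+s\beta e_2+\gamma\xi$ with $\gamma\ge0$. Let $W$ be a unitary fixing $e_1$ and $e_2$. Replacing $H$ by $WHW^*$ preserves its law, its regularity and $\theta$, and it replaces $\psi'$ by $W\psi'$. This proves the claim about $\xi$.

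Taylor expansion of the exponential gives
$$
\alpha=1+2isyH_{11}-2s^2y^2+O(Ps^2d^{-1.47}),\qquad \beta=2iy\tilde y-2y^2+O(Pd^{-1.47}). \tag{2}
$$
The component of $He_1$ orthogonal to $e_1,e_2$ has norm $1+O(d^{-0.49})$, whence $\gamma=|\theta|(1+O(Pd^{-0.49}))$. It remains to insert the moments from Lem. A.1. ∎

**Lemma 3.2.** *The following hold.*

*(i)* $\mathbb Ep_i'=\big(1+h(\mu-a_i)+O(\varepsilon h)\big)p_i+(1+O(\varepsilon))\,h\eta V/d$.

*(ii)* $\mathbb E\Delta E=hV\big(\eta(\bar a-E)-1+O(\varepsilon)\big)$ *and* $|\Delta E|\le hVd^{0.03}$.

*(iii) In trace norm,*
$$
\mathbb E\Delta\rho=h\big(\mu\rho-\tfrac12\{A,\rho\}+\tfrac{\eta V}dI\big)+O(\varepsilon h).
$$
*For Hermitian $B$ with $\|B\|\le1$, the increment $\Delta\operatorname{tr}(B\rho)$ has modulus at most $d^{-0.48}$ and sub-Gaussian norm at most $hd^{0.03}$.*

*(iv) If $p_0>0$, then $\mathbb E\Delta\log p_0\ge h(\mu-\varepsilon)$.*

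*(v) If $V\ge e^{-\Lambda}$ and $\eta\ge1/\Lambda$, then $\mathbb E\log(1/p_0')\le P$.*

*Proof.* Terms linear in $\xi$ have mean zero, so
$$
\mathbb E\rho'=\mathbb E[M\rho M^*]+\mathbb E[\gamma^2]\,\frac{I-e_1e_1^*-e_2e_2^*}{d-2}.
$$
This gives the mean in (iii). It also gives (i), because $M$ is diagonal in the basis $(\varphi_i)$ and $V|\langle\varphi_i,e_2\rangle|^2=(a_i-E)^2p_i$.

The bound on the modulus in (iii) follows from $\|\psi'-\psi\|\le3|\theta|$. Furthermore,
$$
\Delta\operatorname{tr}(B\rho)=2\gamma\operatorname{Re}\langle\xi,BM\psi\rangle+O(Phd^{0.02}).
$$
Here $\gamma\le Phd^{0.51}$, and given $M$ the scalar product has sub-Gaussian norm $O(d^{-1/2})$.

For (ii), put $\chi=s\beta e_2+\gamma\xi$. Since $(A-E)e_1=\sqrt Ve_2$,
$$
\Delta E=2\eta V\operatorname{Re}(\bar\alpha\beta)+\langle\chi,(A-E)\chi\rangle .
$$
Both terms are $O(PhVd^{0.02})$. Up to $O(\varepsilon hV)$, their means are $-hV$ and $h\eta V(\bar a-E)$.

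For (iv), let $M_0=\alpha-\eta\beta E$ be the eigenvalue of $M$ on $\varphi_0$. By Jensen's formula, the average of $\log|u+e^{it}v|$ over $t$ equals $\log\max(|u|,|v|)$. The law of $\xi$ is invariant under phases, so
$$
\mathbb E\log p_0'=\mathbb E\log\max\big(|M_0|^2p_0,\ \gamma^2|\langle\varphi_0,\xi\rangle|^2\big). \tag{3}
$$
Now (iv) follows from $\mathbb E\log|M_0|^2=h\mu+O(Phd^{-0.47})$.

If $p_0\ge V/(4\Lambda^2)$, then (v) follows from (iv). Otherwise the projection of $\varphi_0$ onto the span of $e_1,e_2$ has squared norm $p_0(1+E^2/V)\le\frac12$. Then $\mathbb E\log|\langle\varphi_0,\xi\rangle|^2\ge-2\log d$, and we use the second entry of the maximum in (3) together with Lem. A.1. ∎

In the time $t=hk$, part (i) suggests the equation $\dot p_i=(\mu-a_i)p_i+\eta V/d$. This equation alone does not control the algorithm, since $p_0$ fluctuates strongly while it is of order $1/d$ or less. Part (iv) fills this gap: it holds however small $p_0$ and $V$ are.

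### 3.2 Almost Sure Convergence

**Theorem 3.3.** *Let $\eta\le(1-d^{-0.4})\eta_c$. If $\psi_0$ is not an eigenvector of $A$, then the fidelity converges to $1$ almost surely.*

*Proof.* We use the unconditioned chain. Every draw satisfies $\|H\|^2\le d$, so Taylor's theorem gives $|\Delta E|\le P\eta Vd^2$. By Lem. A.1, the formula for the mean in Lem. 3.2(ii) therefore remains valid, and
$$
\mathbb E\Delta E\le-\tfrac12d^{-0.4}hV .
$$
Thus almost surely $E_k$ converges and $V_k\to0$. The limit of $E_k$ is then an eigenvalue of $A$.

Next, $V'$ and $p_0'$ are real analytic functions of $H$ on a connected sphere. If $V>0$, neither vanishes identically. For $V'$, and for $p_0'$ when $p_0>0$, this is seen by taking $y=0$. If $p_0=0$, then $\varphi_0\perp e_1,e_2$, and $p_0'=\gamma^2|\langle\varphi_0,\xi\rangle|^2$ is positive for almost every regular $H$. Hence almost surely $V>0$ and $p_0>0$ at all times $k\ge1$.

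The decomposition of $\psi'$ and Eq. (3) do not require regularity. For fixed $d$ and $V\to0$ we have $\alpha\to1$ and $\beta\to2iy\tilde y-2y^2$ uniformly in $H$. Consequently $\operatorname{Re}M_0=1+2\eta Ey^2+o(1)$. So there are $c_0,V_*>0$ such that $\mathbb E\Delta\log p_0\ge c_0$ on the set
$$
\{0<V\le V_*,\ E\ge a_1/2,\ p_0>0\}.
$$
By Lem. A.2, applied to $\log(1/p_0)$, the chain almost surely leaves this set after each visit. Therefore $E_k\to0$, and $1-p_0\le E/a_1$ completes the proof. ∎

## 4 Asymptotic Behaviour beyond the Threshold

**Assumption 4.1.** In this section, $\eta\ge(1+1/\Lambda)\eta_c$ and $|f(\eta)|\ge1/\Lambda$. The initial state satisfies $V\ge e^{-\Lambda}$.

Put $x=E-E_\eta$. Then Lem. 3.2(ii) becomes
$$
\mathbb E\Delta x=-hV(\eta x+O(\varepsilon)),\qquad |\Delta x|\le hVd^{0.03}. \tag{4}
$$
Moreover, Lem. 3.2(iv) and (v), optional stopping and Fatou's lemma give
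$$
\mathbb E\log(1/p_0(\tau))\le P\quad\text{for stopping times }\tau\ge1\text{ with }\mathbb E\tau\le Pd. \tag{5}
$$

### 4.1 Locking of the Energy

**Lemma 4.2.** *There is a stopping time $\tau_2\ge1$ with $\mathbb E\tau_2\le Pd$ such that, outside a negligible event, $|x_k|\le2d^{-1/3}$ for $\tau_2\le k\le K$.*

*Proof.* We first show that the energy essentially never moves away from $E_\eta$. If $x\ge d^{-0.4}$, then (4) gives
$$
\mathbb Ee^{\sqrt d\,\Delta x}\le1+\sqrt d\,hV\big(-\eta x+O(\varepsilon)+Pd^{-0.44}\big)\le1 .
$$
By the maximal inequality, the probability that $x$ gains a further $d^{-0.4}$ before falling below $d^{-0.4}$ is at most $\exp(-d^{0.1})$. The same holds for $-x$. A union bound over starting times shows that, outside a negligible event,
$$
\pm x_k\le\max(\pm x_j,0)+3d^{-0.4}\qquad\text{for all }j\le k\le K. \tag{6}
$$

Next we leave the ground state. Let $E_*=\frac12\min(a_1,E_\eta)$, and let $\tau_1$ be the first time that $E\ge E_*$. Before $\tau_1$ we have $a_1E/4\le V\le\Lambda E$. Using $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we obtain
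$$
\mathbb E\Delta\log E\ge\frac{hV}{E}\Big(\frac{\eta E_\eta}2-O(\varepsilon)-h\Lambda d^{0.06}\Big)\ge\frac hP .
$$
The non-negative quantity $\log(\Lambda/E)$ is initially at most $P$. Hence $\mathbb E\tau_1\le Pd$ by Lem. A.2.

Finally, let $\tau_2$ be the first time $k\ge\tau_1+1$ at which $|x|\le d^{-1/3}$ or $E<E_*/2$. For $\tau_1+1\le k<\tau_2$, a step cannot change the sign of $x$. Concavity of the logarithm, (4) and Lem. 3.2(iv) yield
$$
\mathbb E\Delta\log|x|\le-h\eta V+Phd^{-0.1},\qquad \mathbb E\Delta\log(1/p_0)\le-h(E-\eta V-\varepsilon).
$$
The terms $\eta V$ cancel in the sum. Thus $\log_+(d|x|)+\log(1/p_0)$ has drift at most $-hE_*/4$. By (5) and Lem. A.2, $\mathbb E\tau_2\le Pd$. Estimate (6) excludes the alternative $E<E_*/2$ up to time $K$, and it keeps $|x|\le2d^{-1/3}$ after $\tau_2$. ∎

### 4.2 Escaping Saddle Points

The energy shell may itself contain saddle points, and $p_0$ may still be tiny at time $\tau_2$. Both difficulties are measured by
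$$
N=\operatorname{tr}(\hat N\rho)=|z|\sum_ib_ip_i,\qquad \hat N=|z|(A-E_\eta)^2(A-z)^{-1}.
$$
Writing $\kappa(w)=\operatorname{tr}((A-E_\eta)^2w)$, we have
$$
N\ge E_\eta^2p_0,\qquad V+x^2=\kappa(\rho)=N+\sum_ia_ib_ip_i . \tag{7}
$$

**Lemma 4.3.** *There is an absolute constant $C_1$ such that the first time $\tau_3\ge\tau_2$ at which $N\ge\Lambda^{-C_1}$ or $|x|>2d^{-1/3}$ satisfies $\mathbb E\tau_3\le Pd$.*

*Proof.* Consider $\tau_2\le k<\tau_3$. In Case (II) of Lem. 2.2 we have $V\le(\Lambda+|z|)N/|z|\le PN$. For $C_1$ large enough this gives $\mu\ge E_\eta/2$, so $\log(1/p_0)$ has drift at most $-h/P$.

In Case (I), put $\omega=\pi_0/(2\eta G)$ and
$$
q_0=1,\qquad q_i=b_i+\omega/a_i\quad(i\ge1),\qquad Q=\sum_iq_ip_i .
$$
Then $\omega$ and $Q$ lie in $[1/P,P]$, and $\frac\eta d\sum_iq_i=1-\pi_0/2+\eta/d\le1$. By Lem. 3.2(i) and (7),
$$
\mathbb E\Delta Q\le h\Big(\mu Q-\sum_ia_ib_ip_i-\omega(1-p_0)+V+P\varepsilon\Big)\le h\big(\mu Q-\omega+PN+P\varepsilon\big).
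$$
For $C_1$ large enough it follows that $\mathbb E\Delta\log Q\le h(\mu-1/P)$. By Lem. 3.2(iv), the non-negative quantity $\log\big(Q/(p_0\min_iq_i)\big)$ has drift at most $-h/P$.

In both cases we conclude with (5) and Lem. A.2. ∎

### 4.3 Relaxation to Equilibrium

Once the energy is locked, dividing the state by $N$ makes the mean dynamics linear. Define
$$
w=\rho/N,\qquad \mathcal Lw=-\tfrac12\{A-z,w\}+\tfrac\eta d\,\kappa(w)I .
$$
The identity $\sum_i\pi_i=1$ implies
$$
\operatorname{tr}(\hat N\mathcal Lw)=0\ \text{ for all }w,\qquad \mathcal L\rho_\eta=0. \tag{8}
$$

**Lemma 4.4.** *Suppose that $|x|\le2d^{-1/3}$ and $N\ge d^{-0.01}$. For Hermitian $B$ with $\|B\|\le1$, the increment $\Delta\operatorname{tr}(Bw)$ has mean $h\operatorname{tr}(B\mathcal Lw)+O(hd^{-0.42})$ and sub-Gaussian norm at most $hd^{0.06}$.*

*Proof.* By Lem. 3.2(iii) and (7),
$$
\mathbb E\Delta\rho=h\big((\mu-z)\rho+\mathcal L\rho\big)+O(\varepsilon h).
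$$
By (8), $\mathbb E\Delta N=h(\mu-z)N+O(P\varepsilon h)$. Put $X=\operatorname{tr}(B\rho)$. Since $|\Delta N|\le Pd^{-0.48}\le N/2$,
$$
\Delta\frac XN=\frac{\Delta X}N-\frac{X\Delta N}{N^2}+O\Big(P\,\frac{|\Delta X|^2+|\Delta N|^2}{N^3}\Big).
$$
The terms containing $\mu-z$ cancel in the mean, and the remainder has mean $O(Ph^2d^{0.09})$. The sub-Gaussian bound follows from $|\Delta(X/N)|\le P(|\Delta X|+|\Delta N|)/N^2$. ∎

We can now prove the main result.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Under Assumptions 2.1 and 4.1, let $B$ be Hermitian with $\|B\|\le1$. Then, with probability at least $1-1/\Lambda$, the iterates (1) satisfy*
$$
\big|\langle\psi_k,B\psi_k\rangle-\operatorname{tr}(B\rho_\eta)\big|\le d^{-1/3}\qquad\text{for all }\ \Lambda^Cd\le k\le\exp(d^{0.01}).
$$
*In particular, in this sense the energy is $\bar a-1/\eta+O(\Lambda d^{-1/3})$ and the fidelity is $\max(f(\eta),0)+O(d^{-1/3})$.*

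*Proof.* By Markov's inequality, $\tau_3\le Pd$ except with probability $1/(2\Lambda)$. By Lem. 4.2 we may assume that $N\ge1/P$ at that time. Restart the clock at $\tau_3$, and let $\tau$ be the first time that a hypothesis of Lem. 4.4 fails.

Put $r=\sum_i\pi_ia_i/(a_i-z)$. In both cases of Lem. 2.2,
$$
1-r=\sum_i\pi_i\frac{|z|}{a_i-z}\ge\max\Big(\pi_0,\frac{|z|}{\Lambda+|z|}\Big)\ge\frac1P .
$$
Hence $\operatorname{tr}(\hat N\rho_\eta)=(E_\eta-z)(1-r)/\eta$ lies in $[1/P,P]$. Let $w_*=\rho_\eta/\operatorname{tr}(\hat N\rho_\eta)$ and $v_k=w_k-w_*$. Then $\operatorname{tr}(\hat Nv_k)=0$, $\mathcal Lv_k=\mathcal Lw_k$ and $\|v_0\|_1\le P$.

Call a Hermitian operator $D$ *reduced* if $\langle\varphi_0,D\varphi_0\rangle=0$. For such $D$, splitting off the row and column of $\varphi_0$ shows that
$$
D_l:=e^{-lh(A-z)/2}De^{-lh(A-z)/2}\quad\text{satisfies}\quad\|D_l\|\le3e^{-lha_1/2}\|D\|.
$$
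For $j<\tau$, Lem. 4.4 shows that $\operatorname{tr}(D_lv_{j+1})$ has conditional mean
$$
\operatorname{tr}(D_{l+1}v_j)+\tfrac{h\eta}d\operatorname{tr}(D_l)\kappa(v_j)+O(hd^{-0.42}\|D_l\|).
$$
Taking $l=k-1-j$ and summing over $j$, we get for $k\le\tau$
$$
\operatorname{tr}(Dv_k)=\operatorname{tr}(D_kv_0)+\frac{h\eta}d\sum_{j<k}\operatorname{tr}(D_{k-1-j})\,\kappa(v_j)+\mathcal R_k. \tag{9}
$$
The remainder $\mathcal R_k$ consists of a term $O(Pd^{-0.42}\|D\|)$ and a sum of martingale differences stopped at $\tau$. This sum has sub-Gaussian norm at most $P\sqrt h\,d^{0.06}\|D\|\le d^{-0.43}\|D\|$. For each fixed $D$, a union bound therefore gives $|\mathcal R_k|\le d^{-0.4}\|D\|$ for all $k\le\min(\tau,K)$, outside a negligible event.

First take $D=(A-E_\eta)^2-\hat N$. Its eigenvalues are $a_ib_i$, so it is reduced, and $\operatorname{tr}(Dv_k)=\kappa(v_k)$. Thus (9) is a closed Volterra equation with kernel $\Gamma_l=h\sum_i\pi_ia_ie^{-lh(a_i-z)}$. For $\lambda=a_1(1-r)/4$ we have
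$$
\sum_{l\ge0}\Gamma_le^{\lambda h(l+1)}\le(1+Ph)\sum_{i\ge1}\frac{\pi_ia_i}{a_i-z-\lambda}\le\frac{(1+Ph)\,r}{1-\lambda/a_1}\le\frac{1+r}2 .
$$
Since $1-r\ge1/P$, induction on $k$ gives $|\kappa(v_k)|\le P(e^{-\lambda hk}+d^{-0.4})$.

Next, subtract multiples of $\hat N$ from $B$ and from $I$ to make them reduced. This does not change their traces against $v_k$. The resulting norms are at most $P$, because $\langle\varphi_0,\hat N\varphi_0\rangle=E_\eta^2$. Inserting the bound for $\kappa(v_j)$ into (9) gives
$$
|\operatorname{tr}(Bv_k)|+|\operatorname{tr}v_k|\le P(e^{-\lambda hk}+d^{-0.4})\qquad\text{for }k\le\min(\tau,K).
$$
In particular $1/N_k=\operatorname{tr}w_k\le P$, so the condition on $N$ never triggers $\tau$ in our time window. By Lem. 4.2, neither does the condition on $x$.

Finally, $\rho_k=w_k/\operatorname{tr}w_k$ and $\rho_\eta=w_*/\operatorname{tr}w_*$, and both traces lie in $[1/P,P]$. As $\lambda h\ge1/(Pd)$ and $\log d\le\Lambda$, the claimed accuracy holds after a further $Pd$ steps. ∎

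## 5 Major Application: Ground States of Many-Body Hamiltonians

**Assumption 5.1.** Let $d=2^n$. There is a constant $c\ge1$, independent of $n$, such that

- (a) $\|A\|\le cn$, $\bar a\ge n/c$ and $\sigma^2:=\frac1d\operatorname{tr}(A-\bar a)^2\le cn$;
- (b) at most $de^{-n/c}$ eigenvalues lie in $[0,\bar a/2]$;
- (c) $\sum_{i\ge1}n^{-ca_i}\le1/n$.

Condition (c) limits the number of low-lying states and implies $a_1\ge1/c$. All three conditions hold if the eigenvalues are the subset sums of $n$ numbers from a fixed compact subinterval of $(0,\infty)$. Indeed, (b) follows from Hoeffding's inequality, and the sum in (c) is at most $(1+n^{-3})^n-1$ for large $c$. This covers gapped free fermions with bounded single-particle energies, such as the open transverse-field Ising chain in its paramagnetic phase.

In this section $\Lambda$ is a fixed, sufficiently large power of $n$, and implied constants may depend on $c$.

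**Corollary 5.2.** *For $\eta>\eta_c$ one has $f(\eta)=\eta_c/\eta+O(1/n)$. If the ratio $\eta/\eta_c>1$ is fixed, then in trace norm*
$$
\rho_\eta=\frac{\eta_c}\eta\,\varphi_0\varphi_0^*+\Big(1-\frac{\eta_c}\eta\Big)\frac Id+O(n^{-1/2}).
$$
*If in addition $\sigma^2\ge n/c$, then the second threshold $\eta_*$ is of order $n\eta_c$.*

*Proof.* Summing the identity $\bar a/a=1-(a-\bar a)/\bar a+(a-\bar a)^2/(\bar aa)$ over the positive eigenvalues gives
$$
\bar aG=1-\frac2d+\frac S{\bar a},\qquad S=\frac1d\sum_{i\ge1}\frac{(a_i-\bar a)^2}{a_i}.
$$
By (b), $\sigma^2/\|A\|-o(1)\le S\le2\sigma^2/\bar a+o(1)$. The claims about $f(\eta)=1-\bar aG(1-\eta_c/\eta)$ and $\eta_*=G/(\bar aG-1)$ follow. For the remaining claim, use Lem. 2.2(I) and
$$
\frac1d\sum_{i\ge1}\Big|\frac{\bar a}{a_i}-1\Big|\le\frac{2\sigma}{\bar a}+o(1/n).\qquad∎
$$

We turn to running times. From now on $\psi_0$ is Haar-random, so that it carries no information about $A$. An *adaptive rule* chooses $\eta_k\in(0,\Lambda]$ as any function of $A$ and of the past, before $H_k$ is drawn.

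**Proposition 5.3.** *Fix $\nu>0$ and an adaptive rule.*

*(i) If $\Pr(p_0(k)\ge1-n^{-\nu})\ge\frac12$, then $k\ge(1-o(1))\,\nu\,2^n\log n$.*

*(ii) If $\eta_k=O(\eta_c)$ uniformly, then there is $c'>0$ such that $\mathbb Ep_0(k)\le2^{-n/3}$ for all $k\le c'n2^n$.*

*Proof.* By Cauchy–Schwarz, $E^2\le(1-p_0)(V+E^2)$, that is, $(1-p_0)V\ge E^2p_0$. For $p_0<1$ and $\zeta=\eta Ep_0$, Lem. 3.2(i) therefore gives
$$
\mathbb E\Delta p_0\le\frac2d\Big(\zeta-\frac{\zeta^2}{1-p_0}\Big)+\frac{P\varepsilon}d\le\frac{1-p_0}{2d}+\frac{P\varepsilon}d .
$$
Also $\mathbb E(\Delta p_0)^2\le d^{-1.9}$ and $|\Delta p_0|\le d^{-0.48}$ by Lem. 3.2(iii). Hence
$$
\Phi=\log\frac{1+n^{-\nu}}{1-p_0+n^{-\nu}}\ge0
$$
has drift at most $(1+o(1))/(2d)$. Its initial mean is $o(1)$, and it exceeds $\log(n^\nu/2)$ when $p_0\ge1-n^{-\nu}$. Markov's inequality proves (i).

In (ii), both $\eta E$ and $\eta^2V$ are bounded. Thus $\mathbb Ep_0'\le(1+O(1/d))p_0+O(d^{-2})$, and so $\mathbb Ep_0(k)=O(e^{O(k/d)}/d)$. ∎

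For the upper bound we remove the common growth rate of the populations. Put $Z_0=1$ and
$$
Z_{k+1}=Z_k\exp\big(h(\mu_k+d^{-0.4})\big),\qquad m_i(k)=\mathbb E\frac{p_i(k)}{Z_k},\qquad \kappa_u(k)=\sum_i(a_i-u)^2m_i(k).
$$
We have $V\le\sum_i(a_i-u)^2p_i$ for every real $u$. So Lem. 3.2(i) gives $m_i(k+1)\le e^{-ha_i}m_i(k)+2h\eta\kappa_u(k)/d$. During a stage with constant step size, with $k$ counted from its beginning, it follows that
$$
m_i(k)\le e^{-hka_i}m_i(0)+\frac{2h\eta}d\sum_{j<k}e^{-h(k-1-j)a_i}\kappa_u(j). \tag{10}
$$

**Lemma 5.4.** *Consider a stage of $k_*$ steps and put $T=hk_*$. Let $u\in\{0,\bar a\}$ and $0<\lambda\le\bar a/4$. Suppose that*
$$
\frac\eta d\sum_{a_i>\bar a/2}\frac{(a_i-u)^2}{a_i}\le\frac18,\qquad 
\eta\bar a^2T\max_{0\le t\le T}\frac1d\sum_{a_i\le\bar a/2}e^{(\lambda-a_i)t}=o(1). \tag{11}
$$
*Then for $k\le k_*$,*
$$
\kappa_u(k)\le4e^{-\lambda hk}\max_{0\le t\le T}\sum_i(a_i-u)^2e^{(\lambda-a_i)t}m_i(0).
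$$

*Proof.* Multiply (10) by $(a_i-u)^2e^{\lambda hk}$ and sum over $i$. This gives a Volterra inequality for $e^{\lambda hk}\kappa_u(k)$ whose kernel has mass at most
$$
\frac{2h\eta e^{\lambda h}}d\sum_i(a_i-u)^2\sum_{l<k_*}e^{-hl(a_i-\lambda)} .
$$
For $a_i>\bar a/2$ we have $a_i-\lambda\ge a_i/2$, so these terms contribute at most $\frac12+o(1)$. The others contribute $o(1)$. The mass is thus at most $\frac34$, and taking the maximum over $k$ proves the claim. ∎

**Theorem 5.5.** *Let Assumption 5.1 hold and let $\psi_0$ be Haar-random. Fix $\nu>0$ and $\delta\in(0,1)$, and put*
$$
R=\max(20/\delta,\,2\nu+22),\qquad k_*=\lceil16c^3R\,2^n\log n\rceil .
$$
*Run (1) for $k_*$ steps with $\eta_1=1/(16c^2)$, and then for $k_*$ steps with $\eta_2=1/(8cn)$. For large $n$, the final fidelity is at least $1-n^{-\nu}$ with probability at least $1-\delta$.*

*Proof.* The two stages have durations $T_1\ge2cR\log n$ and $T_2\ge4c^2R(\log n)/n$, with equality up to factors $1+o(1)$. By (c),
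$$
\sum_{i\ge1}e^{-T_1a_i}\le n^{-2R}. \tag{12}
$$

*First stage.* Here $m_i(0)=1/d$. Take $u=\bar a$ and define $\lambda$ by $e^{\lambda T_1}=d/n^4$, so that $\lambda=O(n/\log n)$. The first condition in (11) follows from $2\eta_1\sigma^2/\bar a\le\frac18$.

By (12), $\frac1d\sum_ie^{(\lambda-a_i)T_1}\le2n^{-4}$. Sums of exponentials are convex in $t$, so the maximum in (11) is at most $\max(e^{-n/c},2n^{-4})$. This verifies the second condition. Lem. 5.4 and the same convexity give $\kappa_u(k)\le4c^2n^2e^{-\lambda hk}$. Inserting this into (10), we find at the end of the stage
$$
m_i\le\frac{n^3}d\Big(e^{-T_1a_i}+\frac{n^4}d\Big)\qquad\text{for all }i. \tag{13}
$$

*Second stage.* Take $u=0$ and define $\lambda$ by $e^{\lambda T_2}=n^R$, so that $\lambda\le\bar a/4$. The conditions (11) follow from $\eta_2\bar a\le\frac18$ and from (b). The ground state does not contribute to $\kappa_0$. By (12), (13) and (b), Lem. 5.4 gives
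$$
e^{\lambda hk}\kappa_0(k)\le\frac{4c^2n^5}d\Big(n^{-R}+n^4\big(n^Re^{-n/c}+1\big)\Big)\le\frac{n^{10}}d .
$$
Using $a_1\ge1/c$ and (10), we obtain at the final time
$$
\mathbb E\frac{d(1-p_0)}Z\le c^2n^{10-R},\qquad \mathbb E\frac{d\,p_0}Z\le n^4. \tag{14}
$$

*Survival of the ground state.* Let $X=\log(d\,p_0/Z)$ at the final time. For a Haar-random vector, $\mathbb E\log p_0=-\sum_{j<d}1/j\ge-\log d-0.6$. Hence $\mathbb EX\ge-1$ by Lem. 3.2(iv). By (14) and Jensen's inequality, the positive part satisfies $\mathbb EX_+\le\log(1+n^4)$. The negative part therefore satisfies $\mathbb EX_-\le5\log n$.

Markov's inequality now gives $d\,p_0/Z\ge n^{-R/2}$ except with probability $10/R$. It also gives $d(1-p_0)/Z\le n^{11-R}$ except with probability $c^2/n$. When both bounds hold,
$$
1-p_0\le\frac{1-p_0}{p_0}\le n^{11-R/2}\le n^{-\nu}.\qquad∎
$$

## 6 Conclusion, Discussion, and Outlook

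We have described Haar-randomized gradient descent for ground-state preparation in three regimes of the step size:

| Step size | Energy | Fidelity |
|---|---|---|
| $\eta<\eta_c$ | $0$ | $1$ |
| $\eta_c<\eta<\eta_*$ | $\bar a-1/\eta$ | $1-G(\bar a-1/\eta)$ |
| $\eta>\eta_*$ | $\bar a-1/\eta$ | $0$ |

The first row is an almost sure limit (Thm. 3.3). The other two hold with the accuracy and in the time window of Thm. 4.5. Narrow intervals around the thresholds are excluded.

Under Assumption 5.1, the optimal number of iterations for inverse polynomial infidelity is $\Theta(2^n\log n)$, and it cannot be attained with steps of order $\eta_c$. The two stages of the optimal schedule do different jobs. Large steps hold the energy near $\bar a$, where the cost has small average curvature, while the ground state quickly outgrows the low-lying excited states. Small steps then remove the high-energy noise, at a rate set by $\bar a$ rather than by the gap.

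The running time remains exponential, as Prop. 5.3 shows it must, and we have assumed exact directional derivatives. Our results do not cover unitary 2-designs, since the noise term $\eta VI/d$ involves fourth moments of $H$. It would be interesting to know which designs reproduce the table, and what replaces $\rho_\eta$ for mixed initial states.

## Appendix A: Some Technical Results

We use the standard properties of the sub-Gaussian norm (Vershynin 2018, Ch. 2). In particular, martingale differences with conditional sub-Gaussian norms at most $s_j$ have a sum of sub-Gaussian norm $O\big((\sum_js_j^2)^{1/2}\big)$. This follows by multiplying the bounds on the conditional moment generating functions.

**Lemma A.1.** *A draw is regular with probability at least $1-\exp(-d^{0.015})$. Conditionally on regularity,*
$$
\mathbb Ey^2=\tfrac1{2d}+O(d^{-3}),\qquad \mathbb E[y\tilde y]=\mathbb E[yH_{11}]=0,\qquad \mathbb E\log y^2\ge-2\log d .
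$$

*Proof.* On the sphere of radius $\sqrt d$ in $\mathbb R^{d^2-1}$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-c_0dt^2}$, where $c_0>0$ is absolute (Vershynin 2018, Thm. 5.1.4). We apply this to three kinds of functions:

- $\|H\|$, whose mean tends to $2$ by comparison with the Gaussian unitary ensemble;
- the real and imaginary parts of $H_{jl}$, which have mean zero;
- $\|Hv\|$ for a unit vector $v$, which has second moment $1$ and hence mean $1+O(1/d)$.

Polarization expresses $(H^2)_{21}$ through four norms of the last kind. This proves the first claim.

Without conditioning, $y\sqrt{2/d}$ is a coordinate of a uniform unit vector in $\mathbb R^{d^2-1}$. So $\mathbb Ey^2=d/(2(d^2-1))$, and $y$ has density $O(\sqrt d)$. Conditioning changes the second moment by less than $d^{-3}$ and at most doubles the density. Finally, complex conjugation in an orthonormal basis extending $e_1,e_2$ preserves the law of $H$, regularity, $\tilde y$ and $H_{11}$, while it reverses the sign of $y$. ∎

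**Lemma A.2.** *Let $\tau\le\tau'$ be stopping times with $\tau$ almost surely finite, and let $\Phi\ge0$ be adapted. If $\mathbb E\Delta\Phi\le-c_0<0$ whenever $\tau\le k<\tau'$, then $\mathbb E(\tau'-\tau)\le\mathbb E\Phi_\tau/c_0$.*

*Proof.* The process $\Phi_k+c_0(k-\tau)$, started at $\tau$ and stopped at $\tau'$, is a non-negative supermartingale. Take expectations and use monotone convergence. ∎
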